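# A Short Proof of a Sharp Error Rate Theorem for Non-Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Exploring Generalization of Non-Contrastive Self-Supervised Learning* bounds the error rate of the nearest-mean classifier using the feature correlation matrix, the output dimension $d$ and the number of classes $K$. We show that this theorem is false as stated, so it has no proof at full strength. With balanced classes and an identity correlation matrix, the error rate can approach $1$ while the claimed bound approaches $2/(2d-1)$. We then prove a replacement for the same classifier and error rate. The proof consists of one pointwise inequality and Cauchy–Schwarz, and the resulting constant $1+\sqrt2$ is optimal. We also show that the original bound is valid for a pairwise error, and that it is valid for the full error rate after multiplication by $5d$. A factor of order $d$ is necessary.

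## 1 Introduction

Non-contrastive methods train an encoder without labels or negative samples. A basic question is whether decorrelated features are enough for downstream classification, once each latent class is tightly clustered. Theorem 3 of *Exploring Generalization of Non-Contrastive Self-Supervised Learning* (Anonymous; cited below as EG) proposes a quantitative answer. Its derivation has three stages: a separation criterion for two class means, a matrix estimate for their average squared inner product, and Markov's inequality.

The last stage contains an error, and the stated conclusion fails. We therefore cannot give a simpler proof of that statement. We give instead a counterexample and a short proof of a sharp corrected theorem, which uses none of the three stages.

The idea is to attach to each view the set consisting of its true label and its predicted label. Two views whose sets intersect have nearly parallel features, so the correlation matrix limits how often intersections occur. Since there are only $K$ labels, this limits how often the set has two elements, which is exactly the error rate.

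Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, including a bound in terms of the Barlow Twins loss. Section 5 gives explicit examples. All proofs are in the appendix and rely on no result of EG.

## 2 Related Works

### 2.1 Non-Contrastive Self-Supervised Learning

BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2020) avoid constant features through an asymmetry between two network branches. Barlow Twins (Zbontar et al., 2021) does so by penalizing the distance from a cross-correlation matrix to the identity. Our error rate theorem concerns a fixed encoder, however it was trained. We do not address EG's analysis of the SimSiam dynamics.

### 2.2 Theoretical Analysis of the Error Rate

Apart from EG, the closest work is Huang et al. (2021). They bound the nearest-mean error when every pair of class means is separated. They obtain separation from the cross-correlation loss by an estimate that already contains the term $K-d$ and depends on inverse class probabilities. Galanti et al. (2022) and Luthra et al. (2026a) bound nearest-mean errors through within-class variances relative to distances between means. Luthra et al. (2026b) treat whitened features through a label-dependent recoverability score. Our Theorem 2 needs neither separation of the means nor a lower bound on class probabilities, but it retains EG's strong assumption on class diameters.

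We use the identity $\mathbb E(Z^TZ')^2=\|\mathbb E ZZ^T\|^2$ for independent copies $Z,Z'$. It is classical and underlies the Welch bound and the frame potential (Welch, 1974; Ehler & Okoudjou, 2011). Bounding collisions from below by Cauchy–Schwarz is also standard. We know of no earlier application of these tools to the set of true and predicted labels, and of no earlier correction of EG's theorem.

## 3 Problem Formulation

Let $x$ be a random sample with latent class $Y\in[K]$, where $K\ge2$ and $p_i=\mathbb P[Y=i]>0$. Let $\hat x$ be a random augmented view of $x$. Norms are Euclidean for vectors and Frobenius for matrices. Following EG, the encoder $f$ takes values in $\mathbb R^d$ and satisfies

$$\|f(\hat x)\|^2=d,\qquad \|f(\hat x_1)-f(\hat x_2)\|<\varepsilon\sqrt d\quad\text{for all views }\hat x_1,\hat x_2\text{ from one class}.\tag{1}$$

EG also assumes that $f$ is Lipschitz and that different classes have disjoint sets of views. Our examples satisfy both conditions, and our upper bounds need neither.

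Write $\mu_i=\mathbb E[f(\hat x)\mid Y=i]$. The classifier and its error rate are

$$G=\arg\min_{i\in[K]}\|f(\hat x)-\mu_i\|,\qquad Er(f)=\mathbb P[G\ne Y],$$

with any measurable rule for ties. Put

$$\Lambda=\mathbb E[f(\hat x)f(\hat x)^T],\qquad \mathcal L_{cor}=\|\Lambda-I_d\|^2=\|\Lambda\|^2-d,$$

where the last equality uses $\operatorname{tr}\Lambda=d$. Theorem 3 of EG asserts that $Er(f)\le R$, where

$$R=\frac{\frac{2}{d^2}\mathcal L_{cor}+2\varepsilon^4+\frac{K-d}{d^2}}{(1-\sum_ip_i^2)(1-4\varepsilon+\varepsilon^2)^2}.\tag{2}$$

EG gives no range for $\varepsilon$, but its argument squares the threshold $1-4\varepsilon+\varepsilon^2$ and needs it to be positive. Whenever $R$ appears we therefore take $0<\varepsilon<2-\sqrt3$.

## 4 Generalization Analysis

### 4.1 Error Rate Theorem

We first show that $R$ does not bound the error rate. (The proof is in Appendix A.)

**Theorem 1.** *Let $2\le n\le d$, $K=2n$, $0<\eta<1$ and $0<\varepsilon<2-\sqrt3$. There are $K$ equally likely classes and a linear encoder, satisfying all assumptions of Section 3, such that*

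$$Er(f)\ge1-\eta\quad\text{for every tie rule},\qquad \lim_{\varepsilon\to0}R<\frac4{K-1}.$$

*When $n=d$, we have $\Lambda=I_d$ and $\lim_{\varepsilon\to0}R=2/(2d-1)$.*

The claimed bound thus fails for every even $K\ge6$ and every $d\ge K/2$. This includes dimensions much larger than the number of classes.

The faulty step is the first inequality of EG's Eqn. 28. A view is misclassified as soon as *some* other class mean beats its own. Markov's inequality, as used there, controls only the chance that a *randomly drawn* other class has a nearby mean. If each class has exactly one close rival, the first probability can be almost $1$ while the second is $1/(K-1)$.

Our main result is the following replacement. (The proof is in Appendix B.)

**Theorem 2.** *If (1) holds with $0<\varepsilon<1/\sqrt2$, then*

$$Er(f)\le(1+\sqrt2)\left(\frac{\sqrt{K(\mathcal L_{cor}+d)}}{d(1-2\varepsilon^2)}-1\right).\tag{3}$$

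*In particular,*

$$Er(f)\le\frac{1+\sqrt2}{2(1-2\varepsilon^2)}\left(\frac{\mathcal L_{cor}+K-d}{d}+4\varepsilon^2\right).\tag{4}$$

The qualitative message of EG survives: lowering $\mathcal L_{cor}$ improves the guarantee, and there is no guarantee when $K$ is much larger than $d$. However, $\mathcal L_{cor}$ and $K-d$ must be divided by $d$ rather than $d^2$. For balanced classes concentrated on $K\le d$ orthogonal directions, the right side of (3) tends to zero with $\varepsilon$.

Inequality (3) is also attained in the limit at positive error rates, so its constant cannot be lowered. (The proof is in Appendix C.)

**Proposition 1.** *Let $2\le n\le d$, $1\le b\le n$ and $K=n+b$. There is a sequence of examples along which both sides of (3) tend to $\sqrt2\,b/(n+(\sqrt2-1)b)$.*

It remains to say what the original expression $R$ does control. Draw a class $J$ with law $(p_i)$, independently of $(x,\hat x)$, and define the error against one random rival:

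$$Er_{pair}(f)=\mathbb P\big[\|f(\hat x)-\mu_J\|\le\|f(\hat x)-\mu_Y\|\ \big|\ J\ne Y\big].$$

**Theorem 3.** *If (1) holds with $0<\varepsilon<2-\sqrt3$, then*

$$Er_{pair}(f)\le R\qquad\text{and}\qquad Er(f)\le5dR.$$

The proof is in Appendix D. For the first inequality it condenses the valid part of EG's calculation, and we claim no new idea there. The second inequality uses Theorem 2. By Theorem 1, for $d\ge2$ the factor $5d$ cannot be replaced by anything smaller than $d-\frac12$.

### 4.2 Loss Analysis

The proof of Theorem 2 also applies directly to the Barlow Twins objective. Let $\hat x_1,\hat x_2$ be conditionally independent and identically distributed views of $x$. With off-diagonal weight $1$, as in EG, the loss is

$$\mathcal L_{BT}=\|C-I_d\|^2,\qquad C=\mathbb E[f(\hat x_1)f(\hat x_2)^T].$$

**Theorem 4.** *If (1) holds with $0<\varepsilon<1/\sqrt8$, then*

$$Er(f)\le(1+\sqrt2)\left(\frac{\sqrt{K(\mathcal L_{BT}+d)}}{d(1-8\varepsilon^2)}-1\right).$$

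The proof, in Appendix E, needs no comparison between $\mathcal L_{BT}$ and $\mathcal L_{cor}$.

## 5 Examples

Table 1 evaluates the construction of Theorem 1 at $n=d$, $\eta=0.1$ and $\varepsilon=0.01$. Each sample is its own only view, so $C=\Lambda=I_d$. These encoders are therefore global minimizers of both $\mathcal L_{cor}$ and $\mathcal L_{BT}$.

Table 1: The error rate and the bound claimed in EG.

| $d$ | $K$ | $Er(f)$ | $R$ |
|---|---|---|---|
| 2 | 4 | $\ge0.9$ | $<0.724$ |
| 5 | 10 | $\ge0.9$ | $<0.242$ |
| 50 | 100 | $\ge0.9$ | $<0.022$ |

A second example explains why (4) contains $\varepsilon^2$ where (2) contains $\varepsilon^4$. Take $K=d-1$ balanced classes with features $\sqrt{d-1}\,e_Y\pm e_d$, the sign being uniform and independent of $Y$. Then $\Lambda=I_d$, and (1) holds with $\varepsilon=3/\sqrt d$. Hence $(\mathcal L_{cor}+K-d)/d=-\varepsilon^2/9$. Replacing $4\varepsilon^2$ in (4) by any fixed multiple of $\varepsilon^4$ would make the bound negative for large $d$.

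## 6 Conclusion

The error rate theorem of EG is false, because its derivation treats the error against one random rival as the error against all rivals. In the worst case its bound is too small by a factor of order $d$. Counting intersections between sets of true and predicted labels gives a correct bound with an optimal constant in a few lines.

## References

Anonymous. Exploring generalization of non-contrastive self-supervised learning. Manuscript under double-blind review. Cited as EG.

Xinlei Chen and Kaiming He. Exploring simple siamese representation learning. arXiv:2011.10566, 2020.

Martin Ehler and Kasso A. Okoudjou. Minimization of the probabilistic p-frame potential. arXiv:1101.0140, 2011.

Tomer Galanti, András György, and Marcus Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022. arXiv:2112.15121.

Jean-Bastien Grill et al. Bootstrap your own latent: A new approach to self-supervised learning. arXiv:2006.07733, 2020.

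Weiran Huang, Mingyang Yi, Xuyang Zhao, and Zihao Jiang. Towards the generalization of contrastive self-supervised learning. arXiv:2111.00743, 2021. Published at *ICLR* 2023.

Achleshwar Luthra, Yash Salunkhe, and Tomer Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026a.

Achleshwar Luthra, Lucas Bryant, Tracy Zhu, and Tomer Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026b.

Lloyd R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3):397–399, 1974.

Jure Zbontar, Li Jing, Ishan Misra, Yann LeCun, and Stéphane Deny. Barlow Twins: Self-supervised learning via redundancy reduction. arXiv:2103.03230, 2021.

## 7 Appendix

Throughout, $Z=f(\hat x)/\sqrt d$ and $m_i=\mu_i/\sqrt d$, so $Z$ is a unit vector. The definition of $G$ and an average of (1) over the class of $x$ give

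$$\|Z-m_G\|\le\|Z-m_Y\|\le\varepsilon.\tag{5}$$

### A Proof of Theorem 1

Put $\delta=\varepsilon/3$. Index the classes by $(k,\sigma)\in[n]\times\{\pm1\}$, chosen uniformly, and read $k+1$ cyclically in $[n]$. Independently of the class, let $T=\delta$ with probability $\eta$ and $T=-\eta\delta$ otherwise. Set

$$\hat x=x=\sqrt{1-T^2}\,e_k+\sigma Te_{k+1},\qquad f(x)=\sqrt d\,x.$$

*Assumptions.* Each $x$ is a unit vector, and each class has diameter at most $2\delta+\delta^2<\varepsilon$. The largest coordinate of $x$ determines $k$, and the value $\sigma T\in\{\pm\delta,\pm\eta\delta\}$ determines $\sigma$. So the classes are disjoint.

*Error rate.* The means are $m_{k,\sigma}=\alpha e_k+\sigma\beta e_{k+1}$, where $\alpha=\mathbb E\sqrt{1-T^2}$ and $\beta=\mathbb ET=\eta^2\delta>0$. For $x$ in class $(k,\sigma)$,

$$\|x-m_{k,-\sigma}\|^2-\|x-m_{k,\sigma}\|^2=(T+\beta)^2-(T-\beta)^2=4\beta T.$$

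This is strictly negative with probability $1-\eta$, so $Er(f)\ge1-\eta$.

*The claimed bound.* Averaging over $\sigma$ cancels the off-diagonal entries of $xx^T$. Averaging over $k$ then gives $\Lambda=\frac dn\sum_{k\le n}e_ke_k^T$. Thus $\mathcal L_{cor}=d^2/n-d$, and

$$\lim_{\varepsilon\to0}R=\frac{2/n-3/d+2n/d^2}{1-1/(2n)}<\frac{2/n}{1-1/(2n)}=\frac4{K-1}.$$

For $n=d$ we get $\Lambda=I_d$, and the limit equals $2/(2d-1)$. ∎

### B Proof of Theorem 2

Let $S=\{Y,G\}$, and let $\phi=\mathbf 1_S/\sqrt{|S|}$, a unit vector in $\mathbb R^K$. Take an independent copy $(Z',S',\phi')$ of $(Z,S,\phi)$.

If $S$ and $S'$ are disjoint, then $\phi^T\phi'=0$. If they share a label $j$, then by (5) both $Z$ and $Z'$ lie within $\varepsilon$ of $m_j$, so $Z^TZ'=1-\frac12\|Z-Z'\|^2\ge1-2\varepsilon^2>0$. Since $\phi^T\phi'\le1$, in both cases

$$(1-2\varepsilon^2)^2\,\phi^T\phi'\le(Z^TZ')^2.\tag{6}$$

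Taking expectations gives $(1-2\varepsilon^2)^2\|\mathbb E\phi\|^2\le\|\mathbb EZZ^T\|^2=\|\Lambda\|^2/d^2$. The coordinates of $\phi$ sum to $\sqrt2$ if $G\ne Y$ and to $1$ otherwise. By Cauchy–Schwarz,

$$1+(\sqrt2-1)Er(f)=\sum_{i=1}^K\mathbb E\phi_i\le\sqrt K\,\|\mathbb E\phi\|\le\frac{\sqrt K\,\|\Lambda\|}{d(1-2\varepsilon^2)}.\tag{7}$$

As $\|\Lambda\|^2=\mathcal L_{cor}+d$, this is (3). The inequality $\sqrt{K(\mathcal L_{cor}+d)}\le\frac12(K+\mathcal L_{cor}+d)$ then gives (4). ∎

### C Proof of Proposition 1

Put $t=1/(n+(\sqrt2-1)b)$. For $k\le b$, keep the two classes $(k,\pm1)$ of Appendix A and give each probability $t/\sqrt2$. For $b<k\le n$, use a single class of probability $t$ consisting of the point $e_k$. This gives $n+b$ classes of total probability $1$.

The computation in Appendix A gives $Er(f)\ge(1-\eta)\sqrt2\,bt$. As $\varepsilon\to0$,

$$\|\Lambda\|^2/d^2\to2bt^2+(n-b)t^2=Kt^2.$$

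So the right side of (3) tends to

$$(1+\sqrt2)(Kt-1)=(1+\sqrt2)(2-\sqrt2)\,bt=\sqrt2\,bt.$$

Letting $\varepsilon,\eta\to0$ and using (3) proves the claim. ∎

### D Proof of Theorem 3

Write $D=1-4\varepsilon+\varepsilon^2\in(0,1)$, $s=\sum_ip_i^2$ and $N=2\mathcal L_{cor}+2d^2\varepsilon^4+K-d$. Then $R=N/(d^2D^2(1-s))$.

Let $B=\sum_ip_i\mu_i\mu_i^T$ and $t_i=p_i\|\mu_i\|^2$. The matrix $\Lambda-B=d\,\mathbb E(Z-m_Y)(Z-m_Y)^T$ has norm at most $d\varepsilon^2$ by (5). Therefore

$$\begin{aligned}\sum_i(t_i-1)^2+\sum_{i\ne j}p_ip_j(\mu_i^T\mu_j)^2&=\|B\|^2-2\operatorname{tr}B+K\\&=\|B-I_d\|^2+K-d\ \le\ N.\end{aligned}\tag{8}$$

In particular $R\ge0$. If $m_i$ and $m_j$ both lie within $\varepsilon$ of a unit vector, expanding their inner product about that vector gives

$$\mu_i^T\mu_j\ge d(1-2\varepsilon-\varepsilon^2)\ge dD.\tag{9}$$

*Pairwise error.* By (5), inequality (9) applies to the pair $(Y,J)$ whenever a pairwise error occurs. Hence

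$$d^2D^2(1-s)\,Er_{pair}(f)\le\mathbb E\big[(\mu_Y^T\mu_J)^2\,\mathbf 1_{J\ne Y}\big]\le N.$$

*Full error.* We may assume $Er(f)>0$. By (5), some pair $i\ne j$ then satisfies (9). Keep only the terms of (8) belonging to this pair, and use $dp_i\ge t_i$, $dp_j\ge t_j$ and $D<1$:

$$N\ge D^2\big[(t_i-1)^2+(t_j-1)^2+2t_it_j\big]=D^2\big[(t_i+t_j-1)^2+1\big]\ge D^2.$$

Since $4d\varepsilon^2\le2d^2\varepsilon^4+2$, it follows that

$$\mathcal L_{cor}+K-d+4d\varepsilon^2\le N+2\le3N/D^2\le3d^2R.$$

Finally $1-2\varepsilon^2>0.85$, so (4) gives $Er(f)\le\frac{3(1+\sqrt2)}{1.7}\,dR\le5dR$. ∎

### E Proof of Theorem 4

Let $\bar Z=\mathbb E[Z\mid x]$, so that $C=d\,\mathbb E\bar Z\bar Z^T$. Use $S$ and $\phi$ from Appendix B, with primes denoting an independent copy.

If $S\cap S'\ne\emptyset$, then $\|Z-Z'\|\le2\varepsilon$. By (1), the normalized features of any view of $x$ and any view of $x'$ are then within $4\varepsilon$ of each other, so their inner product is at least $1-8\varepsilon^2>0$. Averaging over these views gives $\bar Z^T\bar Z'\ge1-8\varepsilon^2$. In place of (6) we thus have

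$$(1-8\varepsilon^2)^2\,\phi^T\phi'\le(\bar Z^T\bar Z')^2.$$

Taking expectations and applying Cauchy–Schwarz as in (7) gives

$$1+(\sqrt2-1)Er(f)\le\frac{\sqrt K\,\|C\|}{d(1-8\varepsilon^2)}.$$

Since $\operatorname{tr}C\le d$, we have $\|C\|^2=\mathcal L_{BT}+2\operatorname{tr}C-d\le\mathcal L_{BT}+d$, and the theorem follows. ∎
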